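\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calR}{\mathcal{R}}

\begin{document}

\title{Welfarism, Unanimous Candidates, and a Square-Root Law of Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approval-based committee rule is welfarist if it maximizes some function of the numbers of representatives that the voters obtain. It is independent of unanimously approved candidates (IUAC) if adding such candidates, together with seats for them, does not affect the other seats. We determine exactly how proportional a welfarist rule with IUAC and justified representation can be. Such a rule can guarantee $j$ seats to every cohesive $\ell/k$-fraction of the voters, for all committee sizes $k$, if and only if $\ell\ge\lfloor (j+1)^2/4\rfloor$. Thus a group that deserves $\ell$ seats can be promised about $2\sqrt{\ell}$ of them. One new rule attains the bound for all $j$, whereas Thiele methods with the same two axioms promise at most $1+\log_2\ell$ seats. The impossibility puts no condition on the maximized function. It uses empty ballots, which can be avoided if the function is strictly increasing.
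\end{abstract}

\section{Introduction}

Suppose that a council is elected by approval ballots, and that two parties supported by 70\% and 30\% of the voters compete for four seats. A proportional rule divides the seats three to one. Now two candidates whom everybody approves enter the election, and the council is enlarged by two seats to accommodate them. One would expect the four contested seats to be divided as before. Phragm\'en's sequential rule does this. Proportional Approval Voting (PAV) does not: it counts the newcomers as representatives of the minority, and hands all four contested seats to the majority.

Jaworski and Skowron~\cite{JS} turned this expectation into an axiom, independence of unanimously approved candidates (IUAC), and used it to separate their degressive and regressive Phragm\'en rules from Thiele methods. They showed that a Thiele method satisfies IUAC only if its weights are geometric, and that decreasing geometric weights can leave even a large majority with a vanishing share of the seats.

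Thiele methods are a small part of a much larger class. A rule is \emph{welfarist} if it judges committees only by how many representatives each voter has. Whether proportionality can be understood in these terms is the main point on which the approaches of Thiele and Phragm\'en differ (see~\cite{LS} for background). Peters and Skowron~\cite{PS} proved that no welfarist rule is laminar proportional or always selects from the core, and that no Pareto-optimal welfarist rule is priceable. These theorems concern exact properties. They do not say how much proportionality is lost, and PAV does approximate the core within a factor of two~\cite{PS}. So it is conceivable that a better objective function would treat unanimous candidates as Phragm\'en's rule does and remain roughly proportional. We show that there is no such function, and we compute the loss.

\subsection{Our Contribution}

With $n$ voters and $k$ seats, call $n/k$ voters a \emph{quota}. We ask how many quotas a cohesive group needs in order to be sure of $j$ seats, whatever the committee size. Justified representation (JR) says that one quota suffices for one seat. Let
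\[
Q_j=\left\lfloor (j+1)^2/4\right\rfloor .
\]
\begin{enumerate}
\item We introduce \emph{floating PAV}, a welfarist rule with IUAC and JR under which $Q_j$ quotas suffice for $j$ seats, for every $j$ (Theorem~\ref{thm:rule}).
\item For no $j$ does any welfarist rule with IUAC and JR manage with fewer quotas (Theorem~\ref{thm:main}). The objective need not be additive, symmetric, or monotone. If the first seat may cost $\rho$ quotas, for a constant $\rho$, the growth is still quadratic (Theorem~\ref{thm:rho}). Hence no welfarist IUAC rule is proportional within a constant factor.
\item The square root also governs large groups. Under welfarism, IUAC and JR, the best guarantee for a fixed fraction $\gamma<1$ of the voters is $\Theta(\sqrt k)$ seats (Theorem~\ref{thm:large}). For strictly increasing objectives, replacing JR by an electoral threshold $\tau\le\gamma$ makes the best guaranteed share of the seats $\Theta(\sqrt\tau)$ (Theorem~\ref{thm:threshold}).
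\end{enumerate}
Table~\ref{tab} compares the resulting numbers. We allow empty ballots, let a welfarist rule return all maximizers, and let IUAC add any number of candidates. The first two conventions are unnecessary for strictly increasing objectives. For welfarist rules, the third is unnecessary in Theorem~\ref{thm:main}.

\begin{table}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
seats & 1 & 2 & 3 & 4 & 5 & 6 & $j$\\
\midrule
PAV (violates IUAC)~\cite{ABC} & 1 & 2 & 3 & 4 & 5 & 6 & $j$\\
Phragm\'en (not welfarist)~\cite{BFJL} & 1 & 2 & 3 & 4 & 5 & 6 & $j$\\
best welfarist rule with IUAC & 1 & 2 & 4 & 6 & 9 & 12 & $Q_j$\\
Thiele with IUAC (lower bound) & 1 & 2 & 4 & 8 & 16 & 32 & $2^{j-1}$\\
\bottomrule
\end{tabular}
\caption{Quotas needed for $j$ seats under rules that satisfy JR.}\label{tab}
\end{table}

\section{Preliminaries}

An election $E=(C,V,A,k)$ consists of candidates $C$, voters $V=\{1,\dots,n\}$, ballots $A(v)\subseteq C$, and a committee size $1\le k\le|C|$. A rule $\calR$ returns a nonempty set $\calR(E)$ of $k$-element subsets of $C$, the winning committees. The \emph{satisfaction} of voter $v$ from a committee $W$ is $u_v=|A(v)\cap W|$, and $(u_v)_{v\in V}$ is the \emph{welfare vector} of $W$.

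Following~\cite{PS}, we call $\calR$ \emph{welfarist} if for all $n$ and $k$ there is a function $g_{n,k}\colon\{0,\dots,k\}^n\to\mathbb R$ such that $\calR(E)$ is the set of all committees whose welfare vectors maximize $g_{n,k}$. To cover tie-breaking, we call $\calR$ \emph{Paretian} if $\calR(E)$ is always a subset of the maximizers of functions $g_{n,k}$ that are strictly increasing in each coordinate. A Thiele method with weights $w$ maximizes $\sum_v\sum_{i=1}^{u_v}w(i)$. PAV is the case $w(i)=1/i$.

A candidate is \emph{unanimous} if all voters approve her. Let $E^{+b}$ be obtained from $E$ by adding $b$ unanimous candidates and $b$ seats.

\begin{definition}
A rule satisfies \emph{IUAC} if for every election $E$ without unanimous candidates and every $b\ge1$, each winning committee of $E^{+b}$ consists of the $b$ new candidates and a winning committee of $E$.
\end{definition}

The axiom is stated in~\cite{JS} for a single candidate. We return to that version in Proposition~\ref{prop:single}.

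For $\rho\ge1$, a rule satisfies \emph{$\rho$-JR} if every group of at least $\rho n/k$ voters with a commonly approved candidate has a member with positive satisfaction, in every winning committee. JR~\cite{ABC} is the case $\rho=1$. A rule has \emph{PJR degree} $f$~\cite{JS} if for every winning committee $W$ and every group $S$ of at least $\gamma n>0$ voters,
\[
\Big|W\cap\bigcup_{v\in S}A(v)\Big|\ \ge\ \min\Big(\Big|\bigcap_{v\in S}A(v)\Big|,\ \lfloor f(\gamma,k)\rfloor\Big).
\]
Our impossibility results need only a weaker requirement, of the kind studied by Janson~\cite{Jan}.

\begin{definition}
A rule \emph{secures} $(\gamma,j,k)$ if the following holds in every election with $k$ seats. Whenever at least $\gamma n$ voters cast the same ballot, and this ballot has at most $j$ candidates, all of these candidates belong to every winning committee. We say that \emph{$\ell$ quotas secure $j$ seats} if the rule secures $(\ell/k,j,k)$ for every $k$.
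\end{definition}

A rule with PJR degree $f$ secures $(\gamma,j,k)$ whenever $j\le f(\gamma,k)$. Under $\rho$-JR, $\rho$ quotas secure one seat.

Our positive results give a stronger guarantee. Call a nonempty group \emph{open} for $W$ if its members have a commonly approved candidate outside $W$ (compare~\cite{BP}). We will bound the average satisfaction of open groups. Every such bound is also a PJR degree, since a group that is not open has all its common candidates elected.

\section{The Class of Floating PAV Rules}

To ignore unanimous candidates, PAV would have to count each voter's representatives from a baseline equal to the number of such candidates. The welfare vector does not reveal this number. We therefore let the objective choose the baseline itself, at a price.

Some voters may fall below the baseline, so we extend the harmonic weights to all integers by a geometric sequence:
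\[
\lambda(z)=\begin{cases}1/z & \text{if } z\ge1,\\ 2^{1-z} & \text{if } z\le1.\end{cases}
\]
Define $\psi\colon\mathbb Z\to\mathbb R$ by $\psi(0)=0$ and $\psi(z)-\psi(z-1)=\lambda(z)$.

\begin{definition}
Let $\pi(1),\pi(2),\dots$ be positive numbers with $i\pi(i)\ge2$ for all large $i$. The \emph{$\pi$-floating PAV} rule selects the committees that maximize
\begin{equation}\label{eq:score}
\max_{t\in\mathbb Z,\ t\le k}\ \Big(\sum_{v\in V}\psi(u_v-t)-n\sum_{i=1}^{k-t}\pi(i)\Big).
\end{equation}
\emph{Floating PAV} is the rule with $\pi\equiv1/2$.
\end{definition}

The inner maximum exists, since the expression is at most $-n\ln|t|+O(1)$ as $t\to-\infty$. Maximizing over a shift is a standard way to make an objective compatible with translations. For constant $\pi$, \eqref{eq:score} is a discrete form of the optimized certainty equivalent of Ben-Tal and Teboulle~\cite{BT}.

\begin{proposition}\label{prop:iuac}
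Every $\pi$-floating PAV rule is welfarist and Paretian, and satisfies IUAC.
\end{proposition}

\begin{proof}
The score~\eqref{eq:score} is a strictly increasing function of the welfare vector. Let $E$ have no unanimous candidate. If a committee in $E^{+b}$ omits a new candidate, then putting her in place of an old one raises the score. So all new candidates win. The substitution $t\mapsto t+b$ shows that a committee of $E$ keeps its score when the new candidates are added to it.
\end{proof}

\begin{example}
Seven voters approve $a_1,\dots,a_4$, three voters approve $b_1,\dots,b_4$, and $k=4$. Under floating PAV the divisions $4:0$, $3:1$ and $2:2$ have scores $-65/12$, $-25/6$ and $-5$, and the remaining ones are worse. So $3:1$ wins, as it does under PAV. After two unanimous candidates and two seats are added, floating PAV raises its baseline from $0$ to $2$ and keeps this division. PAV switches to $4:0$, because $7/6>3/3$.
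\end{example}

\section{Proportionality of Floating PAV Rules}

For every integer $z$ we have
\begin{equation}\label{eq:lambda}
z\lambda(z)\le1\qquad\text{and}\qquad\lambda(z)\le2\lambda(z+1).
\end{equation}
Extend $\lambda$ to the reals by linear interpolation. The extension is decreasing and convex. It satisfies $\lambda(y)\ge1/y$ for $y\ge1$, and $\lambda(y)\ge2-y$ for all $y$.

The next lemma combines the swap argument for PAV~\cite{ABC,AEH} with the optimality of the baseline.

\begin{lemma}\label{lem:swap}
Let $W$ win under $\pi$-floating PAV, and let $t$ be the largest maximizer in~\eqref{eq:score} for $W$. If an open group $S$ has at least $\ell n/k$ voters and average satisfaction at most $x$, then
\[
\ell\,\lambda(x+1-t)<\begin{cases}1+2t\,\pi(k-t+1)&\text{if }t\ge0,\\ 1+t\,\pi(k-t)&\text{if }t<0.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $z_v=u_v-t$ and $\Lambda=\frac1n\sum_v\lambda(z_v)$. The baseline $t-1$ is no better than $t$, so $\sum_v\lambda(z_v+1)\le n\pi(k-t+1)$. By~\eqref{eq:lambda}, $\Lambda\le2\pi(k-t+1)$. If $t<0$, then the baseline $t+1$ is allowed and strictly worse, so $\Lambda>\pi(k-t)$.

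Let $c\notin W$ be approved by all of $S$, and let $N\supseteq S$ be the set of her supporters. Keep $t$ fixed and replace a member of $W$ by $c$. This cannot increase the expression in~\eqref{eq:score}. Summing over the $k$ possible replacements gives
\[
\sum_{v\in N}(k-u_v)\lambda(z_v+1)\le\sum_{v\notin N}u_v\lambda(z_v).
\]
Consequently,
\begin{align}
k\sum_{v\in S}\lambda(z_v+1)&\le\sum_{v\notin N}u_v\lambda(z_v)+\sum_{v\in N}u_v\lambda(z_v+1)\notag\\
&\le\sum_{v\in V}u_v\lambda(z_v)\label{eq:a}\\
&=nt\Lambda+\sum_{v\in V}z_v\lambda(z_v)\ \le\ n(1+t\Lambda).\label{eq:b}
\end{align}
By Jensen's inequality the left-hand side is at least $n\ell\,\lambda(x+1-t)$. For $t<0$ the claim follows from $\Lambda>\pi(k-t)$.

For $t\ge0$ we use the upper bound on $\Lambda$, and it remains to check strictness. Take any $v\in S$. If $u_v\ge1$, then~\eqref{eq:a} is strict. If $u_v=0$, then $z_v\le0$ and the inequality in~\eqref{eq:b} is strict.
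\end{proof}

\begin{theorem}\label{thm:rule}
Let $S$ be a group of at least $\ell n/k$ voters that is open for a winning committee.
\begin{enumerate}
\item[(a)] Under floating PAV the average satisfaction of $S$ exceeds $2\sqrt\ell-2$. If $\ell\ge Q_j$, then it exceeds $j-1$. In particular, floating PAV satisfies JR, and $Q_j$ quotas secure $j$ seats.
\item[(b)] For $\rho\ge1$ and $\pi\equiv1/(2\rho)$, the rule satisfies $\rho$-JR, and the average satisfaction of $S$ exceeds $2\sqrt{\rho\ell}-2\rho-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi\equiv1/(2\rho)$, let $x$ be an upper bound on the average satisfaction of $S$, and put $y=x+1$. We apply Lemma~\ref{lem:swap} in three cases.
\begin{enumerate}
\item If $0\le t\le x$, then $\ell<(y-t)(\rho+t)/\rho$.
\item If $t>x$, then $\ell(1+t-x)<1+t\le(1+x)(1+t-x)$, and so $\ell<y$.
\item If $t=-h$ with $h\ge1$, then $\ell<(y+h)(2\rho-h)/(2\rho)$.
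\end{enumerate}
In the first two cases, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\ell<\frac{(y+\rho)^2}{4\rho}.
\end{equation}

For (a), let $\rho=1$. The third case then forces $h=1$ and $\ell<(y+1)/2\le y$. So~\eqref{eq:amgm} always holds, that is, $x>2\sqrt\ell-2$. Next, suppose that we can take $x=j-1$. In each case $\ell$ is smaller than $j$ or than $(j-t)(1+t)$. Both are integers not exceeding $(j+1)^2/4$, so $\ell<Q_j$.

For (b), all three cases give $\ell<(y+2\rho)^2/(4\rho)$, which is the stated bound. If $x=0$, then the first two cases give $\ell<1$. The third gives $\ell<\rho$, because
\[
2\rho^2-(1+h)(2\rho-h)=2\Big(\rho-\frac{1+h}2\Big)^2+\frac{h^2-1}{2}\ge0 .\qedhere
\]
\end{proof}

For an integer $L$, the inequality $Q_j\le L$ is equivalent to $(j+1)^2\le4L+1$. This gives a closed formula.

\begin{corollary}\label{cor:degree}
Floating PAV has PJR degree $f(\gamma,k)=\sqrt{4\lfloor\gamma k\rfloor+1}-1$.
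\end{corollary}

\section{Comparing Floating PAV with Other Welfarist Rules}

\subsection{Thiele Methods}

We first measure the Thiele methods of~\cite{JS} on the same scale.

\begin{proposition}\label{prop:thiele}
If a Thiele method satisfies IUAC and JR, and $\ell$ quotas secure $j$ seats, then $\ell\ge2^{j-1}$.
\end{proposition}

\begin{proof}
By \cite[Proposition~3]{JS} the weights are geometric, say $w(i)=q^{i-1}$. Take an even $k$. Let $n/k$ voters approve one candidate, and divide the others into $k/2$ equal parties with two candidates each. JR forces the first candidate to win, so $1\ge2q(1-1/k)$. Letting $k$ grow gives $q\le1/2$.

We may assume that $\ell$ is rational. Let a party of $\ell n/k$ voters have $j$ candidates, and divide the others into $k-j+1$ equal parties with one candidate each. The first party wins $j$ seats only if $q^{j-1}\ell\ge(k-\ell)/(k-j+1)$. Letting $k$ grow gives $q^{j-1}\ell\ge1$.
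\end{proof}

\subsection{Arbitrary Welfarist Rules}

We now show that floating PAV cannot be improved.

\begin{theorem}\label{thm:main}
Let $\calR$ be a welfarist or Paretian rule that satisfies IUAC and JR. If $\ell$ quotas secure $j$ seats under $\calR$, then $\ell\ge Q_j$.
\end{theorem}

An informal calculation shows where the number $Q_j$ comes from. Write $j=s+t$ and consider welfare vectors in which almost everybody has $t+1$ representatives. Pretend that near such vectors the objective values a voter's $i$-th representative at $w(i)$. If $t$ committee members are unanimous, then JR lets one quota of voters with satisfaction $t$ take a seat from $s$ quotas with satisfaction $j$. So $w(t+1)\ge s\,w(j)$. If no member is unanimous, then $\ell$ quotas with satisfaction $j-1$ can take a seat from $t+1$ quotas with satisfaction $t+1$. So $\ell\,w(j)\ge(t+1)\,w(t+1)$. Together these give $\ell\ge s(t+1)$.

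A general objective has no such weights. Instead, as in~\cite{PS}, we force the rule into a cycle of improvements. The following lemma is the source of all the remaining upper bounds.

\begin{lemma}\label{lem:cycle}
Let $s\ge2$, $t\ge1$, $m\ge1$ and $k>\max(s,t)$ be integers, and let $\tau,\gamma>0$. Suppose that $\calR$ satisfies IUAC and secures both $(\tau,1,k)$ and $(\gamma,s+t,k+t)$. Put
\[
M=\gamma\Big(1+\frac{k}{ms}\Big)+\tau\,\frac{m(k+t+2)}{m+t+1}.
\]
\begin{enumerate}
\item[(a)] If $\calR$ is welfarist, then $M+s\tau\ge1$.
\item[(b)] If $\calR$ is Paretian, then $M\ge1$. This holds even if empty ballots are forbidden.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (a). Suppose that $M+s\tau<1$. By increasing $\tau$ and $\gamma$ slightly we may assume that they are rational. Put
\[
j=s+t,\qquad p=\frac{m\tau}{m+t+1},\qquad r=\frac\gamma m,
\]
and note that $m(\tau-p)=(t+1)p$. Choose $n$ so that $\tau n$, $pn$ and $rn/s$ are integers, each at least $k$. Divide the voters into sets $V_1$ and $V_2$ with
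\[
|V_2|=\Big(\gamma+\frac{r(k-s+2)}{s}\Big)n .
\]
Since $s\ge2$, we have $|V_2|\le\gamma(1+k/(ms))n$, and therefore
\[
|V_1|\ge\big(p(k+t+2)+s\tau\big)n .
\]

\paragraph{States.} The \emph{level} of a voter is $t+1$ in $V_1$ and $j$ in $V_2$. For $i\in\{0,\dots,m\}$, a \emph{state of type $i$} is a welfare vector in which the voters of some sets $X\subseteq V_1$ and $Y\subseteq V_2$ are one below their level, all other voters are at their level, and
\[
|X|=\big(p+(m-i)(\tau-p)\big)n,\qquad |Y|=\big(r/s+ir\big)n .
\]
Since $|X|\le(t+2)pn$, every state satisfies
\begin{equation}\label{eq:room}
|V_1\setminus X|\ge(pk+s\tau)n,\qquad |V_2\setminus Y|=\Big(m-i+\frac{k-s+1}{s}\Big)rn .
\end{equation}

Let $g=g_{n,k+t}$, and let $u$ be a state that maximizes $g$ among all states. Let it have type $i$ and sets $X,Y$. We will construct an election with $k+t$ seats in which a losing committee has welfare vector $u$, and the welfare vector of every winning committee is a state. That state has a larger value of $g$, which is a contradiction.

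We will use a simple fact. If $h\le N$ and $Fh\le qN$, then one can choose $F$ sets of $h$ voters each from $N$ voters so that nobody is chosen more than $q$ times. To do so, repeat the list of the voters $q$ times and cut off consecutive blocks of length $h$.

\paragraph{Case $i<m$.} Here $|X|\ge\tau n$. Fix $T\subseteq X$ with $|T|=\tau n$. The election $E$ has $k$ seats and $k+1$ candidates: $c$, $e_1,\dots,e_s$, and $k-s$ further candidates, called \emph{fillers}. The ballots are as follows.
\begin{enumerate}
\item The voters in $T$ approve only $c$. The voters in $X\setminus T$ approve nobody.
\item Each voter in $V_1\setminus X$ approves one candidate. Each filler gets exactly $pn$ of these voters, and the rest are divided as evenly as possible among $e_1,\dots,e_s$. By~\eqref{eq:room}, each of these $s$ groups has at least $\tau n$ voters.
\item Each filler is approved by exactly $rn$ voters from $V_2\setminus Y$, and nobody approves more than $s$ fillers. This is possible, since~\eqref{eq:room} gives $|V_2\setminus Y|\ge krn/s\ge rn$.
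\item The voters in $V_2$ complete their ballots with candidates from $e_1,\dots,e_s$, to size $s-1$ in $Y$ and to size $s$ outside $Y$.
\end{enumerate}
Since $\calR$ secures $(\tau,1,k)$, the candidates $c,e_1,\dots,e_s$ all win. So every winning committee of $E$ omits one filler and nothing else. No candidate of $E$ is unanimous, so by IUAC the same is true in $E^{+t}$.

In $E^{+t}$ the committee that omits $c$ has welfare vector $u$, and it loses. Exchanging a filler for $c$ brings $T$ up to its level. It also puts $pn$ voters of $V_1\setminus X$ and $rn$ voters of $V_2\setminus Y$ one below theirs. The result is a state of type $i+1$.

\paragraph{Case $i=m$.} Here $|X|=pn$ and $|Y|\ge\gamma n$. The election has $k+t$ seats and $k+t+1$ candidates: $d_1,\dots,d_j$ and $k-s+1$ fillers.
\begin{enumerate}
\item The voters in $Y$ approve exactly $d_1,\dots,d_j$.
\item The voters in $V_2\setminus Y$ approve $d_1,\dots,d_{j-1}$ and one filler. By~\eqref{eq:room}, we can give each filler exactly $rn/s$ of them.
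\item Each filler is approved by exactly $(t+1)pn$ voters from $V_1\setminus X$, and nobody approves more than $t+1$ fillers. This is possible, since there are at most $k$ fillers and $|V_1\setminus X|\ge kpn\ge(t+1)pn$.
\item The voters in $V_1$ complete their ballots with candidates from $d_1,\dots,d_{j-1}$, to size $t$ in $X$ and to size $t+1$ outside $X$. There are enough such candidates, as $s\ge2$.
\end{enumerate}
Since $\calR$ secures $(\gamma,j,k+t)$, every winning committee contains $d_1,\dots,d_j$ and omits a filler. The committee that omits $d_j$ has welfare vector $u$, and it loses. Exchanging a filler for $d_j$ brings $Y$ up to its level. Afterwards, $rn/s$ voters of $V_2$ and $pn+(t+1)pn=(p+m(\tau-p))n$ voters of $V_1$ are one below their level. This is a state of type $0$, and (a) follows.

\paragraph{Part (b).} Suppose that $M<1$ and define the states as before. Now~\eqref{eq:room} holds without the term $s\tau$. The construction for $i=m$ did not use this term, and it has no empty ballots. It leads from a maximizing state of type $m$ to a state of type $0$ that is at least as good. So we may assume that $u$ has type $i<m$.

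We modify $E$. Its candidates are $c$, approved by $T$, one private candidate for each voter in $X\setminus T$, and $k$ fillers. The voters in $X$ approve no filler. Those in $V_1\setminus X$, in $V_2\setminus Y$, and in $Y$ approve $1$, $s$, and $s-1$ fillers, respectively. By~\eqref{eq:room} and $|Y|\ge k$, we can arrange that each filler has at least $pn$, $rn$, and $1$ supporters in these three sets. In $E^{+t}$, the committee of all fillers and all unanimous candidates has welfare vector $u$.

A winning committee of $E^{+t}$ contains $c$, the unanimous candidates, and some number $d\ge0$ of private candidates. It therefore omits $d+1$ fillers. Let $u^*$ be its welfare vector, so that $g(u^*)\ge g(u)$. In $u^*$ nobody is above her level. The number of voters below their level is at least $|Y|+rn$ in $V_2$, and at least
\[
|X|-\tau n-d+(d+1)pn\ \ge\ |X|-(\tau-p)n
\]
in $V_1$. Hence $u^*\le u'$ coordinatewise for some state $u'$ of type $i+1$. Some voter of $Y$ is at least two below her level, so $u^*\ne u'$. Thus $g(u')>g(u^*)\ge g(u)$, a contradiction.
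\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every rule needs $\ell\ge j$. Indeed, take $h$ equal parties with $j$ candidates each and $k=jh-1$. If $\ell<j$ and $h$ is large, then each party has at least $\ell$ quotas, but not all of them can win $j$ seats. This settles $j\le2$, where $Q_j=j$.

For $j\ge3$ put $s=\lceil(j+1)/2\rceil$ and $t=j-s$. Then $s\ge2$, $t\ge1$ and $s(t+1)=Q_j$. Apply Lemma~\ref{lem:cycle} with $\tau=1/k$ and $\gamma=\ell/(k+t)$, and let $k\to\infty$. We obtain
\begin{equation}\label{eq:limit}
\frac{\ell}{ms}+\frac{m}{m+t+1}\ge1 .
\end{equation}
Equivalently, $\ell\ge Q_j\cdot m/(m+t+1)$. Now let $m\to\infty$.
\end{proof}

The same bound follows from the one-candidate form of the axiom.

\begin{proposition}\label{prop:single}
For welfarist rules, Theorem~\ref{thm:main} remains true if IUAC is required only for $b=1$.
\end{proposition}

\begin{proof}
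Suppose that $j\ge3$ and $\ell<Q_j$. Choose $m$ so that~\eqref{eq:limit} fails, and take $k$ large. Then $1-M$ is bounded away from zero. So in the election $E$ from the case $i<m$ of Lemma~\ref{lem:cycle}(a), each of $e_1,\dots,e_s$ is the only approved candidate of more than $\ell n/k$ voters from $V_1\setminus X$.

IUAC was used only to obtain the following statement for $b=t$: in $E^{+b}$, some committee that omits a filler has a higher objective value than the committee that omits $c$. The statement holds for $b=0$. Assume it for some $b<t$.

For each of the $b$ unanimous candidates of $E^{+b}$, pick a different voter of $X$ and let her approve $e_1$ instead of that candidate. The resulting election $E'$ has no unanimous candidate. The $s$ groups above have ballots of size $b+1\le j$, so they force $e_1,\dots,e_s$ and the $b$ formerly unanimous candidates to win. Committees that omit $c$ or a filler have the same welfare vectors in $E'$ as in $E^{+b}$. Hence every winning committee of $E'$ omits a filler.

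By the one-candidate axiom, the same holds in $(E')^{+1}$. There, committees that omit $c$ or a filler have the same welfare vectors as in $E^{+(b+1)}$. This proves the statement for $b+1$.
\end{proof}

One may hope to restore linear growth by making the first seat more expensive. This changes only the constant.

\begin{theorem}\label{thm:rho}
Let $\calR$ be a welfarist or Paretian rule with IUAC, and let $\rho\ge1$. If $\rho$ quotas secure one seat and $\ell$ quotas secure $j$ seats, then $j\le4\sqrt{\rho\ell}+4\rho$. In particular, there is no constant $\rho$ such that $\rho j$ quotas secure $j$ seats for all $j$.
\end{theorem}

\begin{proof}
We may assume that $j\ge4\rho$. Choose $s$ and $t$ as in the proof of Theorem~\ref{thm:main}, so that $s\ge j/2$ and $t+1\ge j/2$. With $\tau=\rho/k$, the same limit gives
\[
\frac{\ell}{ms}+\frac{\rho m}{m+t+1}\ge1 .
\]
For $m=\lfloor j/(4\rho)\rfloor$ the second term is at most $1/2$. Therefore $\ell\ge ms/2\ge(j-4\rho)^2/(16\rho)$.
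\end{proof}

By Theorem~\ref{thm:rule}(b), the leading term is tight within a factor of two for every $\rho$.

\section{Large Groups and Electoral Thresholds}

So far a group had a fixed number of quotas, and hence a small share of the voters when $k$ is large. We now fix its share $\gamma$. The next result extends the conclusion of \cite[Proposition~4]{JS} from geometric Thiele methods to all welfarist rules with IUAC and JR. Even 99\% of the voters cannot be promised more than $O(\sqrt k)$ seats.

\begin{theorem}\label{thm:large}
Let $\calR$ be a welfarist or Paretian rule with IUAC, JR, and PJR degree $f$. For every $\gamma\in(0,1)$,
\[
\limsup_{k\to\infty}\frac{f(\gamma,k)}{\sqrt k}\le\frac{2\sqrt\gamma}{1-\sqrt\gamma}.
\]
For the PJR degree of floating PAV in Corollary~\ref{cor:degree}, this ratio tends to $2\sqrt\gamma$.
\end{theorem}

\begin{proof}
Let $D>0$, and suppose that $f(\gamma,K)\ge D\sqrt K$ for infinitely many $K$. Put $\mu=(1-\sqrt\gamma)/\sqrt\gamma$. For large such $K$, apply Lemma~\ref{lem:cycle} with
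\[
s=t=\lfloor D\sqrt K/2\rfloor,\qquad m=\lceil\mu s\rceil,\qquad k=K-t,\qquad\tau=1/k .
\]
In the limit we obtain
\[
\gamma\Big(1+\frac4{\mu D^2}\Big)+\frac{\mu}{1+\mu}\ge1 .
\]
Since $\mu/(1+\mu)=1-\sqrt\gamma$, this says that $D^2\le4\gamma/(1-\sqrt\gamma)^2$. The last statement of the theorem is immediate.
\end{proof}

To give large groups a constant share of the seats, a rule of this kind must therefore give up JR. The regressive alternative is an electoral threshold: groups below a fixed fraction $\tau$ of the voters are promised nothing, however large the committee is. Here the square root appears once more.

\begin{theorem}\label{thm:threshold}
Let $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] If a Paretian rule with IUAC secures $(\tau,1,k)$ for all large $k$ and has PJR degree $f$, then for every $\gamma\in(0,1)$,
\[
\limsup_{k\to\infty}\frac{f(\gamma,k)}{k}\le\frac{5\sqrt\tau}{1-\gamma}.
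\]
\item[(b)] Under $\pi$-floating PAV with $\pi(i)=4/(\tau i)$, every open group of at least $\gamma n$ voters, where $\gamma\ge\tau$, has average satisfaction at least $\frac13k\sqrt{\gamma\tau}-9/\tau^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $f(\gamma,K)\ge\varepsilon K$ for infinitely many $K$. Every PJR degree satisfies $f(\gamma,K)<K+1$, so it suffices to consider $\varepsilon\in(0,1)$. Put $\delta=\varepsilon(1-\gamma)$ and $m=\lceil4/\delta\rceil\le5/\delta$. Apply Lemma~\ref{lem:cycle}(b) with $s=t=\lfloor\varepsilon K/2\rfloor$ and $k=K-t$. In the limit we get
\[
\gamma+\frac2{m\varepsilon}+\frac{2m\tau}{\varepsilon}\ge1 ,
\]
that is, $1/m+m\tau\ge\delta/2$. Hence $\tau\ge\delta/(4m)\ge\delta^2/20$, and so $\delta\le5\sqrt\tau$.

(b) For $k<16/\tau$ the bound is negative, so let $k\ge16/\tau$. Let $x$ be the average satisfaction of the group, and apply Lemma~\ref{lem:swap} with $\ell=\gamma k$.
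\begin{enumerate}
\item Let $t=-h<0$. The right-hand side in the lemma must be positive, so $4h<\tau(k+h)$ and $h<\tau k/3$. It is also below $1$, so $\gamma k<x+1+h$. Thus $x+1>\frac23\gamma k\ge\frac23k\sqrt{\gamma\tau}$.
\item Let $0\le t\le k/2$. The right-hand side is at most $1+t/\rho$, where $\rho=\tau k/16\ge1$. The derivation of~\eqref{eq:amgm} applies and gives $x+1>2\sqrt{\rho\ell}-\rho\ge\frac7{16}k\sqrt{\gamma\tau}$.
\item Let $t>k/2$. The right-hand side is at most $9k/\tau$, and the left-hand side is at least $\gamma k(1+t-x)$. Thus $x>k/2-9/\tau^2$.
\end{enumerate}
Each case implies the claim.
\end{proof}

Letting $\tau\to0$ in part (a) gives a dichotomy.

\begin{corollary}
Let $\calR$ be a Paretian rule with IUAC and PJR degree $f$. Either $f(\gamma,k)\le o(k)$ for every $\gamma\in(0,1)$, or there is $\tau>0$ such that, for arbitrarily large $k$, a group of at least $\tau n$ voters who all vote for the same single candidate can be left without a seat.
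\end{corollary}

\section{Conclusion}

Linear proportionality is compatible with welfarism, as PAV shows, and with IUAC, as Phragm\'en's rule shows. A rule that has both properties and satisfies JR needs at least $\lfloor(j+1)^2/4\rfloor$ quotas to secure $j$ seats, and floating PAV needs no more. The logarithmic guarantees of geometric Thiele methods can thus be improved exponentially within the welfarist class, but a quadratic gap to Phragm\'en's rule remains.

We have not determined the exact constants in Theorems~\ref{thm:rho}--\ref{thm:threshold}. Our upper bounds also do not cover rules that build the committee greedily from an arbitrary welfare function, and it would be interesting to know whether the square-root law holds for them.

\end{document}
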